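# Approximating Discrete Voronoi Games: Tight Exponents in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-round discrete Voronoi game $VG(k,1)$, player $\mathcal P_1$ places $k$ facilities, player $\mathcal P_2$ then places one, and each of $n$ users goes to the nearest facility. Banik, De Carufel, Maheshwari and Smid used $\epsilon$-nets to approximate the optimal payoff of $\mathcal P_1$ within a constant factor. We determine the cost of improving this factor to $1+\epsilon$. Our lower bounds assume the Exponential Time Hypothesis and allow several users to share a location.

When the users and all facilities lie on an $N\times N$ grid, time $2^{\epsilon^{-4/7}\operatorname{polylog}(nN)}$ suffices, and $4/7$ cannot be replaced by a smaller constant. On a three-dimensional grid, the optimal exponent is $1$. With unrestricted precision it is $1$ already in the plane: up to factors polynomial in the input length, time $2^{O(\epsilon^{-1}\log(2/\epsilon))}$ suffices and time $2^{o(1/\epsilon)}$ does not.

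## 1 Introduction

Facility location asks where to put service points for a given population. In its competitive form, the service points belong to rival players, and whoever moves first must anticipate the reply. Voronoi games, due to Ahn et al. [1], are a geometric model of this situation. In their discrete version, due to Banik, Bhattacharya and Das [3], the players compete for finitely many users.

Banik, De Carufel, Maheshwari and Smid [4] studied the case where the second player has a single facility. Since exact algorithms are slow, they designed fast constant-factor approximations. They also proved that $k$ facilities hold the second player to $O(n/k)$ users in two and three dimensions.

It follows that a $(1+\epsilon)$-approximation never needs more than $O(1/\epsilon)$ facilities. Many problems about $k$ objects in $\mathbb R^d$ can be solved with $k^{1-1/d}$ in the exponent [15, 16]. One might therefore expect $\epsilon^{-1/2}$ in the exponent in the plane, and $\epsilon^{-2/3}$ in space. We show that the Exponential Time Hypothesis (ETH) rules out both, and we find the correct exponents.

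### 1.1 Preliminaries and Related Work

As in [7], the users form a multiset $U$ of $n$ points in $\mathbb R^d$, and ties go to $\mathcal P_1$. A *placement* is a set $F$ of at most $k$ facilities. The *disk* (or *ball*) of a user $u$ is the open ball with center $u$ and radius $\operatorname{dist}(u,F)$. The *load* $\ell(q)$ is the number of users whose balls contain $q$. This is what $\mathcal P_2$ wins by playing $q$.

**Definition 1.** In the *free game*, the users have rational coordinates and both players may use any point of $\mathbb R^d$. In the *grid game*, the users and the facilities of both players lie in $\mathcal G=\{1,\dots,N\}^d$. In either game, $\operatorname{val}(F)$ is the largest load of a point available to $\mathcal P_2$, and the *payoff* of $F$ is $n-\operatorname{val}(F)$.

The input consists of $U$, $k$ and $\epsilon$, where we may assume $1/(2n)\le\epsilon\le1$. Let $\mathrm{OPT}$ be the best payoff. A *$(1+\epsilon)$-approximation* is a number $P\ge \mathrm{OPT}/(1+\epsilon)$ together with a placement of payoff at least $P$. Our lower bounds use only $P$. The notation $\tilde O$ hides factors polynomial in $\log(nN)$.

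The guarantees of [4] are $42n/k$ in the plane and $420n/k$ in space. De Berg and van Wordragen [8] lowered the planar constant to $20\frac58$. Bounds of order $n/k$ hold even in arbitrary elections [20], and three facilities secure half of the users in the plane [21]. These results concern the worst-case payoff.

For the optimum of a given instance, de Berg, Kisfaludi-Bak and Mehr [7] gave polynomial algorithms on a line and for fixed numbers of facilities. The planar problem is $\Sigma_2^P$-hard when both players have many facilities [7, 10]. We know of no earlier lower bound on the time needed to approximate $VG(k,1)$.

Our main result is that, under ETH, the exponent for the planar grid game is exactly $4/7$ (Theorems 2 and 3). Informally, the facilities around an empty disk can exchange about $(\epsilon k)^{-4/3}$ bits through the load near its center. This quantity equals $k$ when $k=\epsilon^{-4/7}$. The lower bound achieves this rate by letting waves of different directions cancel on a lattice.

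The matching algorithm builds on the Voronoi separators of Marx and Pilipczuk [15], applied to a sample of the optimum as in Pilipczuk, van Leeuwen and Wiese [19]. We combine them with the discrepancy bound of Matoušek, Welzl and Wernisch [18]. Hardness at the scale of a discrepancy bound was proved earlier, for abstract set systems, by Charikar, Newman and Nikolov [9].

Section 2 treats the planar grid game and then the free game. Section 3 treats the grid game in three dimensions, and Section 4 lists open problems.

## 2 The Cost of Approximating $VG(k,1)$

We first collect three tools that serve in both dimensions.

**Lemma 1.** *Let $d\in\{2,3\}$. There is a constant $C$ such that, in both games, some placement has $\operatorname{val}(F)\le Cn/k$. Moreover, every placement $F$ in the grid game satisfies $\ell(z)\le2^d\operatorname{val}(F)$ for all $z\in\mathbb R^d$.*

*Proof.* For the free game with users in general position, the first claim is the bound of [4]. For a multiset, perturb the users, project the resulting placements onto a fixed box containing the users, and take a convergent subsequence. Since $\mathcal P_2$ wins users by strict inequalities, the bound holds in the limit.

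Given $z\in\mathbb R^d$, clamp each coordinate to $[1,N]$ and round it up or down. This gives at most $2^d$ grid points, and every $u\in\mathcal G$ is at least as close to one of them as to $z$. Applied to a reply of $\mathcal P_2$, this proves the second claim. Applied to each of $\lfloor k/2^d\rfloor$ facilities, it proves the first claim for the grid game. ∎

If $k>\lceil4C/\epsilon\rceil$, a $(1+\epsilon/4)$-approximation for $\lceil4C/\epsilon\rceil$ facilities has payoff at least $n/(1+\epsilon)$. Hence our algorithms may assume $k=O(1/\epsilon)$.

Each of our reductions produces an instance and integers $T,G\ge1$ with the following properties.

* In the *yes* case, some placement has load at most $T$ everywhere in $\mathbb R^d$.
* In the *no* case, every placement in $\mathbb R^d$ has load at least $T+G$ at some point.

An approximation with $\epsilon=G/(2n)$ distinguishes the two cases. In the grid reductions, the placement in the yes case and the point in the no case lie on the grid. These reductions therefore apply to both games.

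A *switch* is a segment with $H$ users at each end. It may degenerate to a point with $2H$ users, which we call an *anchor*.

**Lemma 2.** *Consider $k$ switches of length at most $2\eta$ whose midpoints are pairwise at least $20\eta$ apart. Let $F$ be a placement and let $0<\zeta\le\eta$. Either every switch has a facility within distance $\zeta$, or some switch contains a point $q$ such that $|a-q|^2\le\operatorname{dist}(a,F)^2-\zeta^2$ for both of its ends $a$. In the latter case $\ell(q)\ge2H$.*

*Proof.* If some midpoint has no facility within $7\eta$, let $q$ be that midpoint. Otherwise each midpoint has exactly one such facility $f$, and $f$ is the nearest facility to both ends. If $f$ is farther than $\zeta$ from the switch, let $q$ be the point of the switch nearest to $f$. Then $|a-f|^2\ge|a-q|^2+|q-f|^2$. ∎

The next statement is Dinur's quasilinear PCP theorem [11] in its bounded-occurrence form, combined with the sparsification lemma [13].

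**Theorem 1 (Dinur; Impagliazzo, Paturi and Zane).** *Assume ETH. There are constants $\gamma>0$ and $\Delta$ with the following property. Consider 3-CNF formulas $\Psi$ with $m$ clauses in which each variable occurs at most $\Delta$ times. For no $c<1$ can one distinguish in time $2^{O(m^c)}$ between satisfiable $\Psi$ and those for which every assignment violates at least $\gamma m$ clauses.*

### 2.1 An Approximate Solution on the Planar Grid

If $k\le\max(2C,\epsilon^{-4/7})$, we try all $N^{2k}$ placements. Otherwise $\mathrm{OPT}\ge n/2$, so an additive error of $\epsilon n/4$ is acceptable. With a large constant $C'$, put
$$s=\lceil(\epsilon k)^{-4/3}\rceil,\qquad w=\sqrt{ks},\qquad \delta=\frac{\epsilon k}{C'\log^2(nN)}.$$
Since $\epsilon^{-4/7}<k=O(1/\epsilon)$, we have $s\le k$ and $ks\le k+k^{-1/3}\epsilon^{-4/3}=O(\epsilon^{-8/7})$. Thus $s\le w=O(\epsilon^{-4/7})$.

Fix an optimal placement $F$, and let $t=\operatorname{val}(F)\le Cn/k$. To break ties, write $q^+=q+(\iota,\iota^2)$ for an infinitesimal $\iota>0$. Let $f(u)$ be the unique facility nearest to $u^+$. It is also a nearest facility to $u$.

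Suppose the disk of $u$ has radius in $[2^j,2^{j+1})$. The *class* of $u$ is the dyadic square of side $2^j$ containing $u^+$. Its *zone* is the concentric square of side $5\cdot2^j$, which contains the disk. Users with empty disks have no class or zone. All disks of a class contain the center of its square, so a class has at most $4t$ users by Lemma 1.

For $\Omega\subseteq\mathcal G$, consider the users located in $\Omega$. Let $F_\Omega$ be the set of their facilities $f(u)$, let $\ell_\Omega$ be their load, and let $\lambda_\Omega(q)$ count those whose zones contain $q$. Every point lies in the zones of $O(\log N)$ classes, so
$$\lambda_{\mathcal G}(q)=O(t\log N).\tag{1}$$

**Lemma 3.** *There is a binary tree of height $O(\log k)$ whose nodes are subsets of $\mathcal G$, with root $\mathcal G$ and with each inner node partitioned by its children, such that every node $\Omega$ satisfies the following.*

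1. *$\Omega$ has a description of $\tilde O(w)$ bits.*
2. *If $\Omega$ is a leaf, then $|F_\Omega|\le2s+2$.*
3. *$|F_\Omega\cap F_{\mathcal G\setminus\Omega}|=\tilde O(w)$.*
4. *A sketch of $\tilde O(w)$ bits determines, on $\mathcal G\setminus\Omega$, the function $\lambda_\Omega$ and a function $\ell'_\Omega$ with $\ell_\Omega\le\ell'_\Omega\le\ell_\Omega+2\delta\lambda_\Omega$.*

*Descriptions and sketches can be decoded in time $(nN)^{O(1)}$ without knowing $F$.*

*Proof.* Give each facility weight one plus the number of edges of its Voronoi cell. The total weight is at most $7k$. By the $\epsilon$-net theorem [12], there is a nonempty $R\subseteq F$ of size $\tilde O(k/s)$ such that every open disk missing $R$ has weight at most $s$.

Take the Voronoi diagram of $R$ together with the four points $(\pm10N,\pm10N)$. The cells of $R$ are bounded and cover a neighborhood of $[1,N]^2$. For a vertex $v$, let $B_v$ be the open disk centered at $v$ whose boundary passes through the sites nearest to $v$. It has weight at most $s$.

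A *spoke* $rv$ joins a site $r$ to a vertex $v$ of its cell. A bounded edge $vv'$ between sites $r,r'$ defines a *diamond* $rvr'v'$. The graph of diamonds sharing a spoke is planar and has maximum degree at most four.

Split this graph recursively with the planar separator theorem [14]. The resulting tree has height $O(\log k)$. Summing a geometric series shows that each node has $\sigma=O(\sqrt{|R|})=\tilde O(w/s)$ boundary spokes. Let $\Omega$ consist of the grid points $q$ such that $q^+$ lies in a diamond of the node. The boundary spokes and one further bit determine $\Omega$, by the parity of crossings. This proves item 1.

For $f\in F$ and $r\in R$, the function $\phi(z)=|z-f|^2-|z-r|^2$ is affine, and $\phi(r)\ge0$. For a spoke $rv$, we have $\phi(v)<0$ exactly when $f\in B_v$.

If $u^+$ lies in the triangle $rvv'$ and $f=f(u)\ne r$, then $\phi(u^+)<0$. Hence $f\in B_v\cup B_{v'}$, which proves item 2.

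Suppose $f=f(u)=f(u')$ with $u\in\Omega$ and $u'\notin\Omega$. The segment from $u^+$ to $u'^+$ lies in the open Voronoi cell of $f$ with respect to $F$, and it meets a boundary spoke $rv$. Unless $f=r$, the function $\phi$ is negative at the crossing, so $f\in B_v$. This proves item 3.

For item 4, let $A$ be the set of facilities lying in $B_v$ for some boundary spoke $rv$. The sketch lists each of them with its Voronoi neighbors in $F$. This takes $\tilde O(\sigma s)$ bits and determines the users with $f(u)\in A$, together with their disks and zones.

Consider any other user $u\in\Omega$ whose zone contains a grid point $q\notin\Omega$, and let its class have side $2^j$. The segment $u^+q^+$ meets a boundary spoke $rv$ at a point $z$. Since $f(u)\notin B_v$, we have $\phi(z)\ge0$ for $f=f(u)$. Thus
$$|z-r|\le|z-f(u)|=O(2^j).$$
The class of $u$ is therefore within $O(2^j)$ of $r$, and only $O(\sigma\log N)$ classes arise in this way.

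For each such class, let $V$ be the multiset of its users in $\Omega$ with $f(u)\notin A$. Any $x$ disks have $O(x^2)$ containment patterns. By [18], a set system with a quadratic shatter function has a $\delta$-approximation of size $O(\delta^{-4/3}\log^2(2/\delta))$. So a sample of $\tilde O(s)$ disks estimates the load of $V$ within $\delta|V|$ at every point.

The sketch stores the class, $|V|$ and this sample. Inside the zone we use the estimate plus $\delta|V|$, and outside it we use zero. Adding these terms to the exact load of the users served by $A$ gives $\ell'_\Omega$. All remaining users contribute nothing to $\ell_\Omega$ or $\lambda_\Omega$ on $\mathcal G\setminus\Omega$. ∎

**Theorem 2.** *A $(1+\epsilon)$-approximation for the planar grid game can be computed in time $2^{\tilde O(\epsilon^{-4/7})}$.*

*Proof.* A recursive call receives a set $\Omega\subseteq\mathcal G$, a set $E$ of facilities already placed, a number $k'$, a budget function $b$ on $\mathcal G$, and a height $h$. It looks for at most $k'$ further facilities under which the users in $\Omega$ have load at most $b$ on all of $\mathcal G$.

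The call first tries all sets of at most $\min(k',2s+2)$ facilities. If $h>0$, it also tries all choices of:

* a partition $\Omega=\Omega_1\cup\Omega_2$ and a sketch for each part, described by $\tilde O(w)$ bits;
* a set $E'$ of $\tilde O(w)$ facilities, and numbers $k_1,k_2\ge0$ with $k_1+k_2+|E'|\le k'$.

From the sketches it forms $g_i=\ell'_{\Omega_i}+2(h-1)\delta\lambda_{\Omega_i}$ on $\mathcal G\setminus\Omega_i$. It sets
$$(b_1,b_2)=\begin{cases}(b-g_2,\ g_2)&\text{on }\Omega_1,\\(g_1,\ b-g_1)&\text{elsewhere,}\end{cases}$$
and recurses on $(\Omega_i,E\cup E',k_i,b_i,h-1)$ for $i=1,2$. If both calls succeed, it returns their facilities together with $E'$. Every returned answer is valid, because $b_1+b_2=b$ and extra facilities only shrink disks.

We claim that the call succeeds if $\Omega$ is a node of height at most $h$, $|F_\Omega\setminus E|\le k'$, and $b\ge\ell_\Omega+2h\delta\lambda_\Omega$. At a leaf, it finds $F_\Omega\setminus E$. At an inner node, take its children, their sketches, and
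$$E'=(F_{\Omega_1}\cap F_{\Omega_2})\setminus E,\qquad k_i=|F_{\Omega_i}\setminus(E\cup E')|.$$
Item 4 of Lemma 3 gives $b_i\ge\ell_{\Omega_i}+2(h-1)\delta\lambda_{\Omega_i}$ everywhere, so the claim follows by induction.

We start with $\Omega=\mathcal G$, $E=\emptyset$, $k'=k$ and $h=O(\log k)$, and find the least constant integer budget that succeeds. By (1) and the choice of $\delta$, it is at most $\lceil t+\epsilon n/4\rceil$. To avoid losing this last rounding, we use the budgets $j+\epsilon n/4$ for $j=0,\dots,n$ instead. The least successful one is then at most $t+\epsilon n/4$. Each call has $2^{\tilde O(w)}$ choices and the depth is $O(\log k)$, which gives the running time. ∎

### 2.2 From Strips to Users

The lower bound passes through an intermediate problem.

**Definition 2.** A *strip system* consists of:

* unit vectors $\nu_i$, called *directions*, each with a 3-CNF formula $\Phi_i$ on its own nonempty set of variables;
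* a multiset of *strips* $\{q:\alpha<\langle\nu_i,q\rangle<\beta\}$, each labelled by a literal of the corresponding $\Phi_i$ or by the constant *true*;
* a finite set of *test points*.

An assignment is *valid* if it satisfies every $\Phi_i$. The *depth* of a point is the number of strips with true labels that contain it.

Let $|\Phi_i|$ be the number of variables and clauses of $\Phi_i$. The system is *$M$-bounded* if:

* its total size, all $|\alpha|$ and $|\beta|$, and the norms of all test points are at most $M$;
* the test points are at distance at least $1/M$ from all strip boundaries;
* the lines spanned by the directions make pairwise angles of at least $1/M$.

**Lemma 4.** *Consider an $M$-bounded strip system with $V$ variables. Let $L,G,S\le M$ be positive integers such that $L$, the number of strips, and every $G|\Phi_i|$ are at most $S$. In time $M^{O(1)}$ one can construct a planar grid instance with $n=O(VS)$ and $N=M^{O(1)}$, and a number $T$, such that:*

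1. *if some valid assignment has depth at most $L$ everywhere, then some grid placement has load at most $T$ everywhere;*
2. *if every valid assignment has depth at least $L+G$ at some test point, then every placement has load at least $T+G$ at some grid point.*

*Proof.* We may assume that $M$ is large. After scaling by four, we may also assume that $L$, $G$ and all multiplicities are divisible by four. Put $T=100S$ and $H=60S$, so that $2H\ge T+G$.

*Auxiliary systems.* Call the given system $\Sigma_0$, and give it *level* $L$. Add to $\Phi_i$ the clause $z\vee z\vee\neg z$ for each of its variables $z$, and write every clause with exactly three literals.

Define a system $\Sigma_i$ with the single direction $\nu=-\nu_i$ and level $2G$. For each literal of the $j$-th clause of $\Phi_i$, it has $G$ copies of the strip $2j-1<\langle\nu,q\rangle<2j$, labelled by the negation of that literal. A valid assignment has depth at most $2G$ in $\Sigma_i$.

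Consider any one of these systems, with $S'\le3S$ strips and level $L'$. Add to it two perpendicular *frame strips* of the form $|\langle\mu,q\rangle|<3M$, labelled *true*, each with multiplicity
$$W=(T-S'-L')/4\le25S.$$
In $\Sigma_0$, choose the frame directions at angle $\Omega(1/M)$ from all $\pm\nu_i$. In $\Sigma_i$, choose them at $45^\circ$ to $\nu_i$. Frame strips are not counted in the depth.

*Switches.* Assign to $\Sigma_0$ the circle of radius $2$ around the origin. Assign to $\Sigma_i$ the circle of radius $2M^{-2}$ externally tangent to it at $2\nu_i$. For each direction $\nu$ of a system, the points of its circle in directions $\pm\nu$ from the center are *ports*. Thus $\Sigma_0$ and $\Sigma_i$ share the port $2\nu_i$.

A *nominal disk* has as its diameter the segment from the center of a system to one of its ports. It is at distance at least $M^{-O(1)}$ from all other ports. Nominal disks of different systems are also at least $M^{-O(1)}$ apart, except for the pairs that touch at a shared port.

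Let $\rho=M^{-c}$ for a large constant $c$. The notation $O_M$ hides powers of $M$ that do not depend on $c$. On the tangent line at $2\nu_i$, put one switch for each variable of $\Phi_i$. These switches have length $2\rho^3$, and their midpoints are spaced $\rho$ apart, starting at the port. The two ends of a switch stand for the two truth values. At every other port, put one such switch. Let $k=O(V)$ be the number of switches.

*Users that act as half-planes.* Fix a system and one of its ports. Choose coordinates with the center at the origin and the port at $(0,2)$. A point $q$ of the system is represented by $\rho^5q$. A switch at this port has the form $\{(x+t,2):|t|\le\eta\}$, where $x=O_M(\rho)$ and $\rho^3\le\eta\le M^2\rho^3$.

Given *thresholds* $\alpha_+,\alpha_-\in[-4M,4M]$, define
$$\kappa=\frac{\rho^5(\alpha_+-\alpha_-)}{2\eta},\qquad u=\Bigl(x+\kappa,\ 1+\frac{\rho^5(\alpha_++\alpha_-)-x^2-2\kappa x}{4}\Bigr).$$
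Let $\alpha(t)$ be the affine function with $\alpha(\pm\eta)=\alpha_\pm$. For $f=(x+t,2)$, expanding gives $|f|^2-2\langle u,f\rangle=t^2-2\rho^5\alpha(t)$. Hence, for $|q|\le10M$,
$$|u-f|^2-|u-\rho^5q|^2=2\rho^5\bigl(q_y-\alpha(t)\bigr)+O_M(\rho^6).\tag{2}$$

Suppose that every switch has a facility within distance $\rho^6$. Since $\kappa=O_M(\rho^2)$, the facility nearest to $u$ is that of its own switch, and (2) still holds for it. The disk of $u$ is within $O_M(\rho)$ of the nominal disk. For $|q|\le10M$, it acts as the half-plane $q_y>\alpha(t)$, up to an error $O_M(\rho)$ that is much smaller than $M^{-4}$.

For each strip $\alpha<\langle\nu,q\rangle<\beta$, create two users.

* The *front* user is attached to the switch of the label, at the port in direction $\nu$. Its threshold is $\alpha+M^{-4}$ at the end where the label is true and $\beta+M^{-4}$ at the other end. For a constant label, take any switch at that port and use $\alpha+M^{-4}$ at both ends.
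* The *back* user is attached to the opposite port. Its two thresholds are equal, and it acts as $\langle\nu,q\rangle<\beta-M^{-4}$.

There are $O(VS)$ users in total. Round all points to a grid of spacing $\rho^{13}$. The rounding errors, including those of the replies of $\mathcal P_2$ below, are absorbed by (2) and by the slack $\zeta^2$ in Lemma 2 with $\zeta=\rho^6$.

*Proof of item 1.* Put each facility at the end given by the assignment, choosing any end for the remaining switches. Near a port, only the users attached to that port and one end of one switch contribute. The load there is at most $25S+H\le T$. Everywhere else, the users of only one system contribute.

For $|q|\le10M$, a strip contributes at most two users if its label is true and it contains $q$, and at most one otherwise. So the load is at most $4W+S'+L'=T$.

The four frame disks have a convex intersection that contains the center and misses the circle $|q|=10M$. Outside this circle, the load is therefore at most $3W+2S'\le81S\le T$.

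*Proof of item 2.* Suppose all grid points have load less than $T+G$. By Lemma 2, each switch has a facility within $\rho^6$. For a literal, let $\tau\in[0,1]$ be the relative position of that facility along the switch, measured from the end where the literal is true.

In $\Sigma_i$, consider the point $(2j-M^{-3})\nu$. It receives $4W$ from the frames and at least one user from every other strip. If all three literals of clause $j$ have $\tau\ge2M^{-3}$, it receives $3G$ more, for a total of at least $T+G$. So every clause has a literal with $\tau<2M^{-3}$.

By the added clauses, the facility of every variable is this close to an end, and these ends form a valid assignment. The thresholds in $\Sigma_0$ then differ from the corresponding strip boundaries by at most $4M^{-2}+M^{-4}<1/(2M)$. Every test point therefore has load at least $4W+S'$ plus its depth. Some test point has depth at least $L+G$, a contradiction. ∎

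### 2.3 A Lower Bound on the Planar Grid

Let $\Psi$ be a formula as in Theorem 1. We divide its clauses into $p=\Theta(\sqrt m)$ groups and its variables into $p$ groups. We require that, for every $i,j$, there is at most one incidence between a clause of group $i$ and a variable of group $j$.

To achieve this, color the variables with $O(1)$ colors so that distinct variables of a clause get distinct colors. Cut the color classes into $O(\sqrt m)$ groups of size at most $\sqrt m$. A clause then meets a common variable group with at most $3\Delta\sqrt m$ other clauses, so a greedy coloring gives the clause groups.

For $1\le i,j\le p$, *sender* $i$ holds a number $X_{ij}\in\{-1,0,1\}$ and *receiver* $j$ holds a number $Y_{ij}\in\{-1,0,1\}$. If the pair $(i,j)$ has an incidence, then $|X_{ij}|$ and $|Y_{ij}|$ are their claims about the value of its variable. A sender's claims must satisfy its clauses. A receiver's claims about the same variable must agree.

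In the yes case these requirements can be met with $X=Y$, and the signs are arbitrary. In the no case they force $X_{ij}\ne Y_{ij}$ for at least $\gamma m$ pairs.

We now make this difference visible to $\mathcal P_2$. Put
$$a_i=2+\frac ip,\qquad \omega_{ij}=\frac1{a_i+a_j}=\frac p{4p+i+j}.$$
The *profiles* of sender $i$ and receiver $j$ are
$$h_i(t)=\sum_jX_{ij}\sin(2\pi\omega_{ij}t),\qquad \bar h_j(t)=-\sum_iY_{ij}\sin(2\pi\omega_{ij}t).$$
Define
$$Z(x,y)=\sum_ih_i(x+a_iy)+\sum_j\bar h_j(x-a_jy).$$
Let $Q=\{-K,\dots,K\}^2$, where $K=\lceil C''p\log p\rceil$ for a large constant $C''$.

**Lemma 5.** *If $X=Y$, then $Z=0$ on $Q$. In general,*
$$\max_QZ\ge\Bigl(\tfrac18\sum_{i,j}(X_{ij}-Y_{ij})^2\Bigr)^{1/2}.$$

*Proof.* We have $\omega_{ij}(x+a_iy)-\omega_{ij}(x-a_jy)=y$. So for integer $y$,
$$Z(x,y)=\sum_{i,j}(X_{ij}-Y_{ij})\sin\bigl(2\pi\omega_{ij}(x+a_iy)\bigr),$$
which gives the first claim.

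Write $\mathbf e(z)=\exp(2\pi\sqrt{-1}\,z)$. Suppose that at most $4p$ numbers $\theta_r$ are pairwise at least $1/(36p)$ apart modulo $1$. We claim that
$$\frac1{2K+1}\sum_{x=-K}^K\Bigl|\sum_rz_r\mathbf e(\theta_rx)\Bigr|^2\ge\frac12\sum_r|z_r|^2.\tag{3}$$
Indeed, the Gram matrix has unit diagonal. Its other entries have absolute value at most $1/(4K\|\theta_r-\theta_{r'}\|)$, where $\|\cdot\|$ is the distance to the nearest integer. In each row these sum to $O(p\log p)/K\le1/2$.

Expand each sine into two exponentials, with coefficients of absolute value $|X_{ij}-Y_{ij}|/2$. Their $x$-frequencies $\pm p/(4p+i+j)$ take at most $4p$ values, pairwise at least $1/(36p)$ apart. Terms with the same $x$-frequency have $y$-frequencies $\pm(2p+i)/(4p+i+j)$ that are at least $1/(6p)$ apart.

Apply (3) first in $x$ and then in $y$. The mean of $Z^2$ over $Q$ is at least $\frac18\sum(X_{ij}-Y_{ij})^2$. Finally, $Z$ is odd and $Q=-Q$, so $\max_Q Z=\max_Q|Z|$. ∎

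Next we express each profile with few variables. For a profile $h$ and an integer $|b|\le4K$, let $c_{b,r}=h^{(r)}(b)/r!$. Since $2\pi\omega_{ij}<2$, this is a sum of $p$ terms of absolute value at most $2^r/r!$. For some $J=O(\log p)$, therefore,
$$h(b+\tau)=\sum_{0\le r<J}c_{b,r}\tau^r+O(p^{-2})\qquad(0\le\tau<1).\tag{4}$$

**Lemma 6.** *For each sender or receiver, one can construct a Boolean circuit of size $\tilde O(p)$ that maps its $p$ numbers to binary numbers $\tilde c_{b,r}$ of $O(\log p)$ digits, with $|\tilde c_{b,r}-c_{b,r}|\le p^{-3}$ for all $|b|\le4K$ and $r<J$.*

*Proof.* We use the Taylor method of Anderson and Dahleh [2]. For fixed $r$, we need sums $\sum_j z_j\mathbf e(\omega_jb)$, where each $z_j$ is a known constant times an input. Let $D\in(8K,16K]$ be a power of two. Write $D\omega_j=g_j+\varphi_j$ with $g_j$ an integer and $0\le\varphi_j<1$. Then
$$\mathbf e(\omega_jb)=\mathbf e(g_jb/D)\sum_{l\ge0}\frac{(2\pi\sqrt{-1}\,\varphi_j)^l}{l!}\Bigl(\frac bD\Bigr)^l.$$
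It suffices to keep $O(\log p)$ terms. For each $r$ and $l$, the sum over $j$ is a discrete Fourier transform of length $D$. The fast Fourier transform evaluates it to the required accuracy with $O(D\log D)$ operations on numbers of $O(\log p)$ bits. ∎

Let $A=\Theta(\sqrt{p\log p})$ be a power of two, with a large implied constant. In the yes case, give the entries of $X=Y$ independent random signs. There are fewer than $p^3$ coefficients $c_{b,r}$ over all profiles. By Hoeffding's inequality, each exceeds $A-1$ in absolute value with probability at most $2\exp(-(A-1)^2/(8p))<p^{-3}$. Hence some choice of signs gives $|\tilde c_{b,r}|<A$ throughout.

**Theorem 3.** *Assume ETH and let $a<4/7$. No algorithm computes a $(1+\epsilon)$-approximation for the planar grid game in time $2^{\tilde O(\epsilon^{-a})}$, even when $n$ and $N$ are polynomial in $1/\epsilon$. The same holds for the free game on these instances.*

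*Proof.* We build a strip system with test points $Q$, at first with real weights in place of multiplicities.

Sender $i$ gets the direction of $(1,a_i)$ and the coordinate $t=x+a_iy$. Receiver $j$ gets the direction of $(1,-a_j)$ and the coordinate $t=x-a_jy$. On $Q$, each such coordinate equals $b+\tau$, where $b$ is an integer, $|b|\le4K$, and $\tau\in\{0,1/p,\dots,(p-1)/p\}$.

The formula of a sender or receiver encodes its $p$ numbers, the requirements on its claims, and the circuit of Lemma 6. It also requires $|\tilde c_{b,r}|<A$ and has variables for the binary digits of each $\tilde c_{b,r}+A$. Its size is $\tilde O(p)$.

Fix $b$. A nonnegative monotone function on the $p$ points $b+\tau$ is a nonnegative combination of at most $p$ indicators of intervals, with total weight equal to its maximum. We put the ends of these intervals at odd multiples of $1/(2p)$ and regard them as strips. For each $r<J$, we represent in this way:

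* the function $\sigma\tau^r$ for each digit of $\tilde c_{b,r}+A$ of place value $\sigma$, labelled by that digit;
* the function $A(1-\tau^r)$, labelled *true*.

Under a valid assignment, the strips of this direction have depth
$$\sum_{r<J}(A+\tilde c_{b,r}\tau^r)=JA+h(b+\tau)+O(p^{-2})$$
at coordinate $b+\tau$, by (4). Their depth is at most $2JA$ everywhere, and their total weight is $O(KJA)$.

Add the two coordinate directions, with trivial formulas. For every integer $|b|\le K$, add the strips $|x-b|<1/(10p)$ and $|y-b|<1/(10p)$, labelled *true* and of weight $B=2pJA$.

A point in at most one of these new strips has depth at most $B+2p\cdot2JA=3B$. A point in two of them lies in exactly the same strips as the nearby $q\in Q$, since each coordinate $t$ changes by less than $4/(10p)$. Its depth is $3B+Z(q)+O(1/p)$.

By Lemma 5, in the yes case some valid assignment has depth at most $3B+1$ everywhere. In the no case, every valid assignment has depth $3B+\Omega(p)$ at some test point.

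The total weight is $O(pKJA)=\tilde O(p^{5/2})$. Let $\Gamma=p^{O(1)}$ be the number of weighted strips. Multiply all weights by $\Gamma$ and round down. The rounding changes each depth by at most $\Gamma$. Lemma 4 now applies with
$$M=p^{O(1)},\quad V=\tilde O(p^2),\quad L=\Gamma(3B+1),\quad G=\Theta(\Gamma p),\quad S=\tilde O(\Gamma p^{5/2}).$$
The two cases are distinguished by an approximation with
$$1/\epsilon=2n/G=O(VS/G)=\tilde O(p^{7/2})=\tilde O(m^{7/4}).$$
An algorithm as in the statement would do this in time $2^{\tilde O(m^{7a/4})}$, contradicting Theorem 1. ∎

### 2.4 Bounds for the Free Game

Without a bound on precision, one facility can pass a long number to the next. This raises the exponent to $1$.

**Theorem 4.** *For the free game in two or three dimensions with input length $I$, a $(1+\epsilon)$-approximation with algebraic coordinates can be computed in time $2^{O(\epsilon^{-1}\log(2/\epsilon))}I^{O(1)}$. Under ETH, none can be computed in time $2^{o(1/\epsilon)}I^{O(1)}$.*

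*Proof.* The upper bound combines standard tools. We have $k=O(1/\epsilon)$, and $\mathrm{OPT}\ge n/4$ by the centerpoint theorem. Within a box containing $U$, the cell of $\mathcal P_2$ is a disjoint union of $O(k)$ relatively open simplices. An $\Omega(\epsilon/k)$-approximation for simplices [17] therefore gives a sample of $(2/\epsilon)^{O(1)}$ users that preserves the share of every cell within $\epsilon/100$. It suffices to solve the game on this sample exactly.

By Helly's theorem, $\operatorname{val}(F)$ is determined by which sets of at most $d+1$ balls intersect. It is thus determined by the signs of $(2/\epsilon)^{O(1)}$ polynomials of bounded degree in the $dk$ coordinates of $F$. A point in every realizable sign pattern can be found within the stated time [5].

For the lower bound, take a Subset Sum instance with positive integers $w_1,\dots,w_m$, total $W$ and target $w^*\le W$. Under ETH it cannot be solved in time $2^{o(m)}$ times a polynomial, by [13] and the usual linear reduction from 3-SAT. With a large constant $c$, put
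$$\theta=\frac1{cmW^2},\qquad\eta=W\theta,\qquad\mu=\frac\theta{10m}.$$
Then $\eta^2=10\mu/c$. Let $H=17$, $T=33$ and $G=1$.

For $0\le i\le m$, take the switch $\{(2i+t_i,2i-t_i):|t_i|\le\eta\}$. Replace the first and last by anchors at $t_0=0$ and $t_m=w^*\theta$. For $1\le i\le m$, *link* $i$ consists of the following, in coordinates centered at $(2i-1,2i-1)$:

* an anchor at $(1.3,-1.3)$ and $28$ *base* users at $(0.6,-0.6)$;
* two users at $(0,-1)$, and one at $(0,1+a)$ for each $a\in\{\mu,\ \mu+w_i\theta\}$;
* two users at $(-1,0)$, and one at $(1+a,0)$ for each $a\in\{\mu,\ \mu-w_i\theta\}$.

Let $k=2m+1$. There are $n=\Theta(m)$ users. By Lemma 2 with $\zeta\to0$, a placement of value at most $33$ has a facility on every switch.

For such a placement, the users at $(0,-1)$, $(0,1+a)$, $(-1,0)$ and $(1+a,0)$ have radii $1-t_{i-1}$, $1+t_i$, $1+t_{i-1}$ and $1-t_i$, up to $O(\eta^2)$. Within $O(\eta)$ of the link's origin, and up to the same error, their disks are
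$$y<-t_{i-1},\qquad y>a-t_i,\qquad x<t_{i-1},\qquad x>a+t_i.$$
The base disk has radius $0.7\sqrt2$. It contains the link's origin and misses all disks of other links and of switches. Outside the base disks, at most two links and one end of a switch contribute, so the load is at most $16+17=33$.

Let $\delta_i=t_i-t_{i-1}$. If $\delta_i\in\{0,w_i\theta\}$, comparing radii with distances shows that only one of the four single users has a disk meeting that of the opposite pair. The eight non-base users then have load at most $5$, so the load in the base disk is at most $33$. Hence a solution of Subset Sum gives value at most $33$.

If $\delta_i$ is farther than $2\mu$ from both $0$ and $w_i\theta$, the point $(t_{i-1}-\mu/2,\,-t_{i-1}-\mu/2)$ wins the base, both pairs and two single users. Its load is $34$. So value at most $33$ implies that $w^*\theta=\sum_i\delta_i$ is within $2m\mu<\theta$ of $\theta$ times a subset sum. That sum equals $w^*$.

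The same instance works in $\mathbb R^3$. The switches keep the facilities in the plane, and projecting a reply onto the plane does not decrease its load. ∎

## 3 The Grid Game in 3 Dimensions

In space, the exponent is $1$ even on a grid of polynomial size. The reason is that all facilities on one line can be Voronoi neighbors of all facilities on a skew line.

We consider clauses $(x_i=\sigma)\vee(y_{i+g}=\sigma')$ on two strings $x,y\in\{0,1\}^K$. The *type* of such a clause is $(g,\sigma,\sigma')$.

**Lemma 7.** *From a formula $\Psi$ as in Theorem 1, one can construct in polynomial time $O(K)$ clauses of $r=O(\log m)$ types, where $K=O(m\log m)$, together with integers $L_1,\dots,L_r$ and $G=\Theta(m/\log m)$, such that:*

* *in the yes case, some $(x,y)$ violates at most $L_j$ clauses of each type $j$;*
* *in the no case, every $(x,y)$ violates at least $L_j+G$ clauses of some type $j$.*

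*Each $L_j$ is at most the number of clauses of type $j$, and the only types with $\sigma=\sigma'$ are $(1,0,0)$ and $(0,1,1)$.*

*Proof.* Form the usual graph on the $3m$ literal occurrences, joining two if they lie in one clause or are complementary. Its independence number is $m$ in the yes case and at most $(1-\gamma)m$ in the no case. It has bounded degree, so its edges split into $O(1)$ matchings.

Let $D=O(m)$ be a power of two with $D\ge3m$. A Beneš network [6] has $O(\log D)$ layers of $D$ nodes and routes every permutation along vertex-disjoint paths. Each step changes the position within a layer by $0$ or $\pm2^b$ for some $b$.

Concatenate one network per matching. Route one path per vertex so that, after each network, the ends of every edge of its matching are in consecutive positions. Number the $K$ nodes layer by layer, and impose:

* $x_i=y_i$ for every node of a path, and $x_i=y_{i'}$ for consecutive nodes $i,i'$ of a path, with two clauses per equality;
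* $(x_i=0)\vee(y_{i+1}=0)$ for the nodes $i,i+1$ representing an edge;
* $(x_i=1)\vee(y_i=1)$ for the first node of every path.

Set $L_j=2m$ for the last type and $L_j=0$ for the others. An independent set of size $m$ meets these bounds.

Conversely, suppose that fewer than $L_j+G$ clauses of each type are violated. More than $m-G$ paths satisfy their clause of the last type. For each other violated clause, discard one path involved in it. The remaining paths carry only ones and form an independent set of size greater than $m-rG$. Choosing $G=\Theta(m/\log m)$ with $rG\le\gamma m$ completes the proof. ∎

**Theorem 5.** *A $(1+\epsilon)$-approximation for the three-dimensional grid game can be computed in time $N^{O(1/\epsilon)}n^{O(1)}$. Under ETH, none can be computed in time $2^{\tilde O(\epsilon^{-a})}$ with $a<1$, even when $n$ and $N$ are polynomial in $1/\epsilon$. The lower bound also holds for the free game on these instances.*

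*Proof.* For the upper bound, try all placements of $k=O(1/\epsilon)$ facilities.

For the lower bound, let $S$ be the number of clauses from Lemma 7. Put $T=20S$, $H=11S$ and $\eta=K^{-5}$. The switch of $x_i$ has ends $((40i\pm1)\eta,0,1)$, and that of $y_i$ has ends $(0,(40i\pm1)\eta,-1)$. The plus sign stands for the value $1$.

A point $u=(a,b,(b^2-a^2)/4)$ has the same distance $R_u$ from the two lines carrying the switches. For $c=(c_1,-c_1,c_3)$, expanding gives
$$|u-c|^2-R_u^2=|c|^2-1-2c_1(a-b)+\tfrac{1+c_3}2a^2+\tfrac{1-c_3}2b^2.\tag{5}$$

*Clause users.* For a clause of type $j$, let $(a_0,0,1)$ and $(0,b_0,-1)$ be the ends that satisfy its literals. The number $\delta_j=a_0-b_0$ depends only on $j$. By the last statement of Lemma 7, these numbers differ pairwise by at least $2\eta$.

Let $\nu_j=(\cos\theta_j/\sqrt2,\,-\cos\theta_j/\sqrt2,\,\sin\theta_j)$, where $\theta_j=j/(10r)$. Choose the multiple $c^j=(1+O(K\eta))\nu_j$ that satisfies $|c^j|^2-1=2c^j_1\delta_j$.

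Give the clause one user $u=(a,b_0,(b_0^2-a^2)/4)$. By (5) and the intermediate value theorem, we can choose $a=a_0+O(K^2\eta^2)$ so that
$$|u-c^j|^2=R_u^2+\eta^2/2.$$

*Base users.* Let $\lambda=1/(100r)$, and complete $\nu_j$ to an orthonormal basis $\nu_j,e,e'$. Put an anchor at $c^j+2\lambda\nu_j$. Put base users at the four points $c^j+\lambda(\nu_j\pm e)$ and $c^j+\lambda(\nu_j\pm e')$.

Let $E_j$ count the clauses of types $j'$ with $\delta_{j'}>\delta_j$. The four base multiplicities are as equal as possible and sum to $T-L_j-E_j$, so each is at least $4S$.

Set $k=2K+r$, and round all points to a grid of spacing $\eta^9$. We use Lemma 2 with $\zeta=\eta^4$. The slack in the comparisons below absorbs the rounding.

Suppose every switch has a facility within $\eta^4$. The base users are then served by their anchors, and a clause user by one of its two switches. The squared radius of a clause user is:

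* $R_u^2+O(\eta^2)$ in all cases;
* $R_u^2+o(\eta^2)$ if one of its facilities is at the satisfying end;
* at least $R_u^2+(1-o(1))\eta^2$ if rounding both facilities to their nearest ends violates the clause.

For a user of type $j'\ne j$, expression (5) at $c^j$ equals $2c_1^j(\delta_j-\delta_{j'})+O(K^2\eta^2)$. Hence exactly $E_j$ users of other types have balls containing $c^j$, whatever the positions of the facilities on their switches.

*The no case.* If some switch has no facility within $\eta^4$, Lemma 2 gives load $2H\ge T+G$. Otherwise, round the facilities to their nearest ends, and take a type $j$ with at least $L_j+G$ violated clauses. The point $c^j+\eta^3\nu_j$ wins their users, the $E_j$ users of other types, and all base users of type $j$. Its load is at least $T+G$.

*The yes case.* Place the facilities on the anchors and at the ends given by $(x,y)$. Base balls of different types are disjoint and far from the variable switches. A point in no base ball has load at most $H+S\le T$. A point in some but not all four base balls of a type has load at most $T-4S+S$.

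Suppose $c^j+v$ lies in all four. Then $\langle\nu_j,v\rangle$ exceeds both $|\langle e,v\rangle|$ and $|\langle e',v\rangle|$, so $|v|\le\sqrt3\langle\nu_j,v\rangle$. Every clause user $u$ satisfies $c^j-u=\nu_j+O(K\eta)$, and therefore $|c^j+v-u|\ge|c^j-u|$. At most $E_j+L_j$ clause users are won, so the load is at most $T$.

Finally, $n=O(K^2)$ and $N=K^{O(1)}$. Thus $1/\epsilon=2n/G=\tilde O(m)$, and Theorem 1 gives the lower bound. ∎

## 4 Conclusion

The constant factors of [4] can be improved to $1+\epsilon$. Under ETH, and with users allowed to coincide, the cost of doing so is as follows.

| Game | Achievable time | Time excluded by ETH |
|---|---|---|
| Grid, $d=2$ | $2^{\tilde O(\epsilon^{-4/7})}$ | $2^{\tilde O(\epsilon^{-a})}$ for $a<4/7$ |
| Grid, $d=3$ | $2^{\tilde O(1/\epsilon)}$ | $2^{\tilde O(\epsilon^{-a})}$ for $a<1$ |
| Free, $d=2,3$ | $2^{O(\epsilon^{-1}\log(2/\epsilon))}I^{O(1)}$ | $2^{o(1/\epsilon)}I^{O(1)}$ |

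Several questions remain. The instances of Theorem 4 have coordinates of $\Theta(1/\epsilon)$ bits. If the users lie on a planar grid of polynomial size but the facilities are free, our results place the exponent between $4/7$ and $1$. What is its value? Can the logarithm in Theorem 4 be removed? Do the lower bounds persist for distinct users in general position?
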